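\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Enc}{\mathscr{E}}
\newcommand{\Dec}{\mathscr{D}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Le}{\widehat{\mathcal{L}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}

\title{An Elementary Proof of the Generalization Bound\\
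for Latent Autoencoders in Data Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent autoencoder ensemble Kalman filter of Tong, Wang and Yan
relies on an encoder, a decoder and a transition matrix that are trained
together. Their main theorem bounds the expected population loss by a term
of order $N^{-2/(n+2)}\log^4N$ plus a multiple of the noise variance, where
$N$ is the sample size and $n$ is the intrinsic dimension. We give a short
proof that uses no external approximation, extension or empirical process
theorem. One explicit formula provides both the encoder and the decoder, a
rescaling of the latent space disposes of the latent consistency term, and
one symmetrization handles the whole loss. The argument needs only a second
moment of the noise. It works with smaller networks, and it lowers the
coefficient of the noise variance to any number greater than one.
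\end{abstract}

\noindent\textbf{Key words.} Data assimilation; Autoencoder; Generalization
error; ReLU network.

\smallskip
\noindent\textbf{MSC codes.} 68T07, 62G08, 41A25.

\section{Introduction}\label{s1}

The ensemble Kalman filter \cite{Evensen} estimates the state of a dynamical
system through an update designed for linear models. To use it on a
nonlinear system, Tong, Wang and Yan \cite{TWY} first learn coordinates in
which the dynamics are linear. Their latent autoencoder (LAE) is fitted to
$N$ pairs of consecutive states by minimizing the sum of a prediction error,
a reconstruction error, a latent consistency error and a stability penalty.
Suppose the states lie on an $n$-dimensional manifold in $\R^D$ that has a
global chart with Lipschitz constant $C_\varphi$, and the dynamics are linear
in this chart up to additive noise $\w$. Their main result
\cite[Theorem~4.1]{TWY} says that, for each $C_1>1$, the population loss
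$\Lp$ of the trained model $\hth$ satisfies
\begin{equation}\label{original}
\E\,\Lp(\hth)\le C_0D^2\log^2D\;N^{-\frac{2}{n+2}}\log^4N
+C_1(1+C_1^2C_\varphi^2)\,\E\|\w\|^2 .
\end{equation}

The proof in \cite{TWY}, which is the only one we know, adapts the analysis
of chart autoencoders by Liu, Havrilla, Lai and Liao \cite{LHLL}. It obtains
an encoder from a theorem of Cloninger and Klock \cite{CK}, and a decoder from
Kirszbraun's extension theorem and the construction of Yarotsky
\cite{Yarotsky}. It then follows the noise through the encoder. Finally, it
applies a modified variance lemma of \cite{LHLL} to each of the three error
terms, using the covering numbers of \cite{CJLZ} for three composite classes.

More elementary tools exist in neighboring areas. McShane's formula
\cite{McShane} represents a Lipschitz function as an envelope of cones.
Bal\'azs \cite{Balazs} uses such envelopes over finite nets, and also gives
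approximation results for their quadratic variants and for the differences of
max-affine functions studied in \cite{SGKS}. Minima are computed exactly by
ReLU networks of logarithmic depth \cite{ABMM}, and envelopes for the $\ell^1$
and $\ell^\infty$ norms are realized as networks in \cite{HGK}. On the
statistical side, symmetrization with a negative quadratic term gives fast
rates \cite{LRS}, and the underlying exponential inequality for symmetric
variables needs no moments \cite{delaPena}. It is also known in practice that
a latent prediction loss can be lowered by shrinking the latent variables;
see, for example, \cite[Section~2.6]{PNW}.

In this paper we show that these ideas give a direct proof of
\eqref{original}. There are three simplifications.
\begin{itemize}
\item[(i)] The chart and its inverse are approximated by the same formula, a
difference of two minima of affine functions. It is bounded on the whole
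space and uses no geometry of the manifold.
\item[(ii)] We divide the comparison encoder by $q\approx N^{1/(n+2)}$ and
undo this in the decoder. The latent consistency term is then $O(q^{-2})$
whatever the noise, so the encoder need not be accurate off the manifold.
\item[(iii)] The three errors form a single squared distance, between the
noise and a bounded vector. One discretization and one symmetrization
therefore suffice.
\end{itemize}
We claim no novelty for the separate devices. The contribution is the proof
that they yield together, in particular through step (ii), and the sharper
bound that results.

Section~\ref{s2} describes the model and its training objective.
Section~\ref{s3} states the theorem and compares it with \eqref{original},
and Section~\ref{s4} concludes. The complete proof is in
Appendix~\ref{appA}. Appendix~\ref{appB} adds the case of an unconstrained
transition matrix.

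\section{Latent Autoencoder Model}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix. An $\varepsilon$-net of a set is a list of its points such that
every point of the set is within distance $\varepsilon$ of one of them. We
take $N,D\ge2$, so that the logarithms in \eqref{original} are positive.

\subsection{Problem formulation}

A state $\x$ in a set $\M\subset[-B,B]^D$ is followed by the state
\[
\x^+=\F(\x)+\w .
\]
From pairs $(\x_i,\x_i^+)$, $1\le i\le N$, one learns a triple
$\theta=(\Enc,\Dec,\A)$. Here $\Enc:\R^D\to\R^n$ is the encoder,
$\Dec:\R^n\to\R^D$ is the decoder, $\A\in\R^{n\times n}$ is the transition
matrix, and $n\le D$.

\subsection{Network classes and training objective}

We use the network classes of \cite{LHLL,TWY}. A member of
$\mathcal F(d,d';L,p,K,\kappa,b)$ is a map $\R^d\to[-b,b]^{d'}$ composed of at
most $L$ affine maps, with the ReLU $s\mapsto s_+=\max\{s,0\}$ applied
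coordinatewise between them. Its layers have width at most $p$. At most $K$
of its weights and biases are nonzero, and all of them lie in
$[-\kappa,\kappa]$. As in \cite[Appendix~A]{TWY}, training takes place over
\[
\Theta=\mathcal F(D,n;L,p,K,\kappa,\Lambda)\times
\mathcal F(n,D;L,p,K,\kappa,B)\times\{\A:\|\A\|\le\rho\},
\]
where $\Lambda>0$ and $\rho\le1$ are the constants of
Assumption~\ref{a1} below. The loss on one pair, with unit weights, is
\begin{equation}\label{loss}
\ell_\theta=\|\Dec(\A\Enc(\x))-\x^+\|^2+\|\Dec(\Enc(\x))-\x\|^2
+\|\A\Enc(\x)-\Enc(\x^+)\|^2+R(\A).
\end{equation}
The penalty $R(\A)=(\|\A\|-1)_+^2$ vanishes on $\Theta$. The population loss
is $\Lp(\theta)=\E\,\ell_\theta$, and the empirical loss $\Le(\theta)$ is the
average of $\ell_\theta$ over the sample. We identify triples with their
parameters, and estimators are measurable functions of the sample.

\section{Theoretical Analysis}\label{s3}

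The following assumptions are the parts of Assumptions~1 and~2 of \cite{TWY}
that we need. Smoothness of $\M$ is not among them.

\begin{assumption}\label{a1}
There is an injective $C_\varphi$-Lipschitz map
$\varphi:\M\to[-\Lambda,\Lambda]^n$ whose inverse $\phi:\varphi(\M)\to\M$ is
$C_\phi$-Lipschitz. Moreover, $\F=\phi\circ\A^\star\circ\varphi$ on $\M$ for a
matrix with $\|\A^\star\|\le\rho\le1$. In particular, $\A^\star$ maps
$\varphi(\M)$ into itself and $\F$ maps $\M$ into itself.
\end{assumption}

\begin{assumption}\label{a2}
The training pairs are independent copies of $(\x,\x^+)$, where $\x\in\M$. The
noise $\w$ is independent of $\x$ and has mean zero, and
$\sigma^2:=\E\|\w\|^2$ is finite.
\end{assumption}

We measure the complexity of the networks by
\[
V=KL\log(p\kappa N).
\]

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1} and~\ref{a2} there is $c_0\ge1$, depending only on
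$n,B,\Lambda,C_\varphi,C_\phi$, with the following property. If
\begin{equation}\label{capacity}
L\ge c_0\log N,\qquad \min\{p,K\}\ge c_0DN^{\frac{n}{n+2}},\qquad \kappa\ge c_0,
\end{equation}
then for each $C_1>1$, every global minimizer $\hth$ of $\Le$ over $\Theta$
satisfies
\begin{equation}\label{main}
\E\,\Lp(\hth)\le C\,\frac{DV}{N}+C_1\sigma^2 ,
\end{equation}
where $C$ depends only on $n,B,\Lambda,C_\varphi,C_\phi,C_1$. In particular, if
\begin{equation}\label{budget}
V\le c_1D\log^2D\;N^{\frac{n}{n+2}}\log^4N,
\end{equation}
then \eqref{original} holds with $C_0=c_1C$, and its noise coefficient can be
replaced by $C_1$.
\end{theorem}

The proof is given in Appendix~\ref{appA}. Conditions \eqref{capacity} and
\eqref{budget} specify the network sizes, which the statement in \cite{TWY}
leaves implicit. The first is a quantitative form of its hypothesis of
sufficient approximation capacity; Remark~\ref{abstractcap} treats that
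hypothesis in abstract form as well. The second is the entropy bound that the
proof in \cite{TWY} uses to reach \eqref{original}.\footnote{That proof refers
to \cite{LHLL}, where the sizes are given as upper bounds. If the encoder
attains all the bounds in the single-chart theorem of \cite{LHLL} at once,
then $V$ contains $\log^5N$ instead of $\log^4N$. This costs one more logarithm
both in \eqref{main} and in the entropy formula of \cite{TWY}. By
\eqref{capacity}, networks that large are not needed.}
The proof applies to any subset of $\Theta$ that contains the one comparison
triple we construct. Hence the encoder and the decoder may have different
sizes, provided each satisfies \eqref{capacity}.

For sizes of the smallest order allowed by \eqref{capacity}, condition
\eqref{budget} holds and \eqref{main} gives the stronger estimate
\[
\E\,\Lp(\hth)\le CD^2N^{-\frac{2}{n+2}}\log N\,\log(DN)+C_1\sigma^2 .
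\]
No coefficient below one is possible in front of $\sigma^2$, because
$\Lp(\theta)\ge\sigma^2$ for every $\theta$; see \eqref{residual}.

\section{Conclusion}\label{s4}

The generalization bound for the LAE follows from a finite net, a change of
latent scale and the inequality $\cosh s\le e^{s^2/2}$. The proof also shows
how to read the bound. The prediction and reconstruction terms do not depend
on the scale of the latent variables. The consistency term does, and it is
informative only when that scale is fixed. It would be useful to analyze an
objective that normalizes the latent covariance, and to relate its value to
the error of the filter.

\appendix

\section{Proof of Theorem~\ref{thm}}\label{appA}

Throughout, $C$ denotes a constant depending only on
$n,B,\Lambda,C_\varphi,C_\phi,C_1$, whose value may change. By
\eqref{capacity} we have $p\ge D$ and $\kappa\ge1$. Collect the three errors
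in the vector
\[
\e_\theta=\bigl(\Dec(\A\Enc(\x))-\F(\x),\ \ \Dec(\Enc(\x))-\x,\ \
\A\Enc(\x)-\Enc(\x^+)\bigr),
\]
and put $M=(8DB^2+4n\Lambda^2+1)^{1/2}$, so that $M^2\le CD$. For
$\theta\in\Theta$,
\begin{equation}\label{residual}
\ell_\theta=\|\e_\theta-(\w,0,0)\|^2,\qquad \|\e_\theta\|\le M,\qquad
\Lp(\theta)=\sigma^2+\E\|\e_\theta\|^2 .
\end{equation}
The last identity holds because the first block of $\e_\theta$ depends only on
$\x$, while $\w$ is centered and independent of $\x$.

The first lemma supplies both networks. It is a variant of the envelope
approximations in \cite{McShane,Balazs}, combined with the tree of minima in
\cite{ABMM}.

\begin{lemma}\label{approx}
Let $m=2^k$ with $k\ge1$.
\begin{itemize}
\item[(a)] Let $\bu_1,\dots,\bu_m$ be an $\varepsilon$-net of
$\mathcal U\subset\R^d$, and let $f:\mathcal U\to[-b,b]^{d'}$ be
$\lambda$-Lipschitz, where $\lambda,\varepsilon>0$. Define, coordinatewise,
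\begin{equation}\label{formula}
\widetilde f(\y)=\min_j\{f(\bu_j)+a_j(\y)\}-\min_j a_j(\y),\qquad
a_j(\y)=\frac{\lambda}{\varepsilon}
\bigl(\|\bu_j\|^2-2\langle\bu_j,\y\rangle\bigr).
\end{equation}
Then $\widetilde f$ maps $\R^d$ into $[-b,b]^{d'}$, and
\[
\|\widetilde f(\y)-f(\bu)\|_\infty\le2\lambda(\|\y-\bu\|+\varepsilon)
\qquad\text{for all }\y\in\R^d,\ \bu\in\mathcal U.
\]
\item[(b)] Suppose each coordinate of a map $\R^d\to\R^{d'}$ is a difference of
two minima of $m$ affine functions whose coefficients lie in $[-H,H]$, where
$H\ge1$. Then the map is a ReLU network of depth $k+1$ and width at most
$3d'm$. It has at most $30dd'm$ nonzero parameters, each of magnitude at most
$(2H)^{1/k}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may take $d'=1$. Put $r_j=\|\y-\bu_j\|$. Replacing $a_j(\y)$ by
$\lambda r_j^2/\varepsilon$ adds the same amount to both minima. If $i$ attains
the first minimum and $j$ the second, it follows that
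\[
f(\bu_i)\le f(\bu_i)+\frac{\lambda}{\varepsilon}(r_i^2-r_j^2)
=\widetilde f(\y)\le f(\bu_j).
\]
Thus $|\widetilde f(\y)|\le b$. Since $f(\bu_j)-f(\bu_i)\le\lambda(r_i+r_j)$,
the display also gives $r_i^2-r_j^2\le\varepsilon(r_i+r_j)$, so
$r_i\le r_j+\varepsilon$. The net property gives
$r_j\le\|\y-\bu\|+\varepsilon$. Hence $\bu_i$ and $\bu_j$ are both within
$2(\|\y-\bu\|+\varepsilon)$ of $\bu$. As $\widetilde f(\y)$ lies between
$f(\bu_i)$ and $f(\bu_j)$, the estimate follows.

(b) Compute each minimum by a binary tree with $k$ levels, using
$\min\{s,t\}=s_+-(-s)_+-(s-t)_+$, and subtract in the output layer. The first
hidden layer has $3d'm$ units, each with $d+1$ parameters bounded by $2H$, and
each further hidden layer is half as wide as the one before. So there are at
most $4d'm$ later units, outputs included. Each has no bias and at most six
nonzero weights, equal to $\pm1$. Finally, divide the first affine map by $2H$
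and multiply each of the other $k$ by $(2H)^{1/k}$. The function is unchanged,
because the ReLU is positively homogeneous.
\end{proof}

Next we reduce $\Theta$ to a finite set by the usual rounding of parameters,
as in \cite{SH,CJLZ}. The error is allowed to grow with the noise.

\begin{lemma}\label{round}
For $0<\delta\le1$ there is a measurable map $\pi:\Theta\to\Theta$ taking $Q$
values, where $\log Q\le CKL\log(p\kappa/\delta)$, such that
\[
|\ell_\theta-\ell_{\pi(\theta)}|\le\delta(M^2+\|\w\|^2)
\qquad\text{for all }\theta\in\Theta,\ \x\in\M,\ \w\in\R^D .
\]
\end{lemma}

\begin{proof}
Put $J=2L+1$, $G=(p+1)\kappa$ and $\eta=\delta/(16pJG^J)$. Pad all hidden layers
with zeros to width $p$. A triple is then described by two depths and at most
$P=Jp(p+1)$ parameters in $[-\kappa,\kappa]$, of which at most $2K+n^2$ are
nonzero. Put two triples in the same group if they have the same depths and
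the same value of $\lfloor s/\eta\rfloor$ for each parameter $s$. Let $\pi$
select one member of each group. Then
$Q\le L^2(3P\kappa/\eta)^{2K+n^2}$, which gives the bound on $\log Q$.

Let $a=M+\|\w\|$, so that $a\ge\max\{1,\|\x\|_\infty,\|\x^+\|_\infty\}$. Each
composition in $\e_\theta$ applies at most $J$ affine maps, with or without a
ReLU after them, to $\x$ or $\x^+$. After $j$ of these maps all coordinates
are bounded by $G^ja$. The largest difference $\Delta_j$ between these
coordinates under $\theta$ and under $\pi(\theta)$ therefore satisfies
\[
\Delta_0=0,\qquad \Delta_j\le G\Delta_{j-1}+(p+1)\eta G^{j-1}a ,
\]
and so $\Delta_j\le j\eta G^ja$. The vector $\e_\theta$ has at most $4p$
coordinates, each involving at most two compositions. Hence
$\|\e_\theta-\e_{\pi(\theta)}\|\le4pJG^J\eta a=\delta a/4$. By
\eqref{residual}, the square roots of the two losses are at most $a$ and
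differ by at most $\delta a/4$. The losses thus differ by at most
$\delta a^2/2\le\delta(M^2+\|\w\|^2)$.
\end{proof}

The last lemma is the only probabilistic step. It uses symmetrization with a
quadratic offset, as in \cite{delaPena,LRS}.

\begin{lemma}\label{oracle}
Fix $\tth\in\Theta$ and $C_1>1$. Every estimator $\hth\in\Theta$ with
$\Le(\hth)\le\Le(\tth)$ satisfies
\[
\E\,\Lp(\hth)\le C_1\Lp(\tth)+C\,\frac{DV}{N}.
\]
\end{lemma}

\begin{proof}
Let $t=(C_1-1)/(C_1+5)\in(0,1)$, and take $\pi$ from Lemma~\ref{round} with
$\delta=t/N$, so that $\log Q\le CV$. Put $Z_\theta=\ell_\theta-\|\w\|^2$. By
\eqref{residual} we have $\bigl|\sqrt{\ell_\theta}-\|\w\|\bigr|\le M$, whence
\begin{equation}\label{selfbound}
Z_\theta^2\le2M^2(\ell_\theta+\|\w\|^2).
\end{equation}
Draw an independent copy of the sample. An index $i$ denotes evaluation at the
$i$th pair, and a prime refers to the copy. For fixed $\theta$, the variables
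$U_{\theta,i}=\frac{t}{2M^2}(Z'_{\theta,i}-Z_{\theta,i})$ are independent and
symmetric. A symmetric variable $U$ satisfies
$\E\,e^{U-U^2/2}=\E[e^{-U^2/2}\cosh U]\le1$. By Jensen's inequality,
\begin{equation}\label{maximal}
\E\max_{\theta\in\pi(\Theta)}\sum_{i=1}^N
\bigl(U_{\theta,i}-\tfrac12U_{\theta,i}^2\bigr)
\le\log\sum_{\theta\in\pi(\Theta)}\prod_{i=1}^N
\E\,e^{U_{\theta,i}-U_{\theta,i}^2/2}\le\log Q .
\end{equation}
From $(Z'-Z)^2\le2(Z')^2+2Z^2$ and \eqref{selfbound} we get
\[
\frac{2M^2}{t}\bigl(U_{\theta,i}-\tfrac12U_{\theta,i}^2\bigr)
\ge Z'_{\theta,i}-Z_{\theta,i}
-t\bigl(\ell'_{\theta,i}+\ell_{\theta,i}+\|\w_i'\|^2+\|\w_i\|^2\bigr).
\]
Take $\theta=\pi(\hth)$, which is independent of the copy. Averaging over $i$,
taking expectations and using \eqref{maximal} gives
\[
(1-t)\,\E\,\Lp(\pi(\hth))\le(1+t)\,\E\,\Le(\pi(\hth))+2t\sigma^2
+\frac{2M^2\log Q}{tN}.
\]
By Lemma~\ref{round}, replacing $\pi(\hth)$ by $\hth$ on both sides costs at
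most $2\delta(M^2+\sigma^2)\le2M^2/N+2t\sigma^2$. Since
$\E\,\Le(\hth)\le\Lp(\tth)$ and $\sigma^2\le\Lp(\tth)$, we obtain
\[
(1-t)\,\E\,\Lp(\hth)\le(1+5t)\,\Lp(\tth)+C\,\frac{DV}{N}.
\]
This is the claim, because $(1+5t)/(1-t)=C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{oracle} and \eqref{residual}, it suffices to find one
$\tth\in\Theta$ with $\|\e_{\tth}\|^2\le CDV/N$. If $D>N$, any triple will do,
since $V\ge K\ge D>N$. So assume $D\le N$.

Let $q\ge2$ be the power of two with $N^{1/(n+2)}\le q<2N^{1/(n+2)}$, and put
$m=q^n=2^k$ and $\varepsilon=2\Lambda\sqrt n/q$. Cut $[-\Lambda,\Lambda]^n$
into $m$ equal cubes, and choose a point of $\varphi(\M)$ in each cube that
contains one. After repeating points if necessary, we have an
$\varepsilon$-net of $\varphi(\M)$ with $m$ points. Its image under $\phi$ is a
$C_\phi\varepsilon$-net of $\M$. Let $\widetilde\phi$ and $\widetilde\varphi$ be
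given by \eqref{formula} on these two nets, and define
\[
\widetilde\Enc(\x)=q^{-1}\widetilde\varphi(\x),\qquad
\widetilde\Dec(\z)=\widetilde\phi(q\z),\qquad
\tth=(\widetilde\Enc,\widetilde\Dec,\A^\star).
\]

\emph{The error of $\tth$.} For $\x\in\M$, Lemma~\ref{approx}(a) gives
$\|\widetilde\varphi(\x)-\varphi(\x)\|\le2\sqrt n\,C_\varphi C_\phi\varepsilon$.
Let $\mathbf T$ be either $\A^\star$ or the identity. Then $\|\mathbf T\|\le1$ and
$\mathbf T\varphi(\x)\in\varphi(\M)$. The factors $q$ and $q^{-1}$ cancel, so
Lemma~\ref{approx}(a) also gives
\[
\|\widetilde\Dec(\mathbf T\widetilde\Enc(\x))-\phi(\mathbf T\varphi(\x))\|_\infty
\le2C_\phi\bigl(\|\widetilde\varphi(\x)-\varphi(\x)\|+\varepsilon\bigr)\le C/q .
\]
The two choices of $\mathbf T$ bound the first two blocks of $\e_{\tth}$. The
third block has norm at most $2\sqrt n\,\Lambda/q$, simply because
$\|\widetilde\Enc\|\le\sqrt n\,\Lambda/q$ on all of $\R^D$. Therefore
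\[
\|\e_{\tth}\|^2\le CDq^{-2}\le CDN^{-\frac{2}{n+2}}\le CK/N\le CDV/N .
\]

\emph{The size of $\tth$.} By Lemma~\ref{approx}(a), the coordinates of
$\widetilde\Enc$ and $\widetilde\Dec$ are bounded by $\Lambda$ and $B$. By
\eqref{formula}, the affine functions defining $\widetilde\Enc$ have coefficients
at most $CD$ in magnitude, and those defining $\widetilde\Dec$ at most $Cq^2$.
So Lemma~\ref{approx}(b) applies to both maps with $H=CN$ and $dd'=nD$. We have
$m\le2^nN^{n/(n+2)}$ and $\frac13\log_2N\le k\le n+\log_2N$. Both networks thus
have depth at most $C\log N$, width and number of nonzero parameters at most
$CDN^{n/(n+2)}$, and parameters bounded by $(2CN)^{1/k}\le16C$. These constants
involve neither $c_0$ nor $C_1$. Choosing $c_0$ larger than all of them gives
$\tth\in\Theta$.
\end{proof}

\begin{remark}\label{abstractcap}
The capacity hypothesis of \cite{TWY} can also be read as a direct assumption
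on the training class, and then Lemma~\ref{oracle} alone gives
\eqref{original}. Regard $\varphi$ and $\phi$ as extended with the same
Lipschitz constants, as the proof in \cite{TWY} does. Suppose training is over a
subset of $\Theta$ that contains a triple $\tth$ with matrix $\A^\star$, whose
networks are within $\varepsilon=CN^{-1/(n+2)}$ of $\varphi$ and $\phi$ in each
coordinate wherever \eqref{loss} evaluates them. The first two blocks of
$\e_{\tth}$ have norm at most $C\sqrt D\,\varepsilon$. Since
$\A^\star\varphi(\x)=\varphi(\F(\x))$, the third has norm at most
$C_\varphi\|\w\|+2\sqrt n\,\varepsilon$. Young's inequality gives
$\Lp(\tth)\le(1+C_1^2C_\varphi^2)\sigma^2+CD\varepsilon^2$. Lemma~\ref{oracle}
and \eqref{budget} now yield \eqref{original} with exactly its stated noise
coefficient.
\end{remark}

\section{Unconstrained Transition Matrices}\label{appB}

The proof in \cite{TWY} imposes $\|\A\|\le\rho$, as we have done, whereas the
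training algorithm there only penalizes $\A$. We show that Theorem~\ref{thm}
also holds when $\hth=(\widehat\Enc,\widehat\Dec,\widehat\A)$ minimizes $\Le$
with $\A$ ranging over all of $\R^{n\times n}$. We keep $M$ and $\tth$ from the
proof of the theorem.

Fix $r\ge2$, and let $\Theta_r$ be the class in which the constraint on $\A$ is
replaced by $R(\A)\le rM^2$. Append the coordinate $\sqrt{R(\A)}$ to
$\e_\theta$. Then \eqref{residual} holds on $\Theta_r$ with $M$ enlarged by a
factor depending on $r,n,\Lambda$. The proof of Lemma~\ref{round} applies with
$\kappa+\sqrt r M$ in place of $\kappa$, because the new coordinate varies by
at most $n\eta$ within a group. As $M^2\le Cp$, this changes the bound on
$\log Q$ only by a constant factor. Hence Lemma~\ref{oracle} holds on
$\Theta_r$, with $C$ depending also on $r$.

It remains to treat the event $\Omega=\{R(\widehat\A)>rM^2\}$. The first block
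of $\e_\theta$ has norm at most $M$ for every $\A$, so
$\ell_\theta\ge\|\w\|^2-2M\|\w\|+R(\A)$. Also $\ell_{\tth}\le(M+\|\w\|)^2$. With
$\overline w=N^{-1}\sum_i\|\w_i\|$, the inequality $\Le(\hth)\le\Le(\tth)$
therefore gives $R(\widehat\A)\le M^2+4M\overline w$. On $\Omega$ this implies
$R(\widehat\A)\le8M\overline w$, and so
\[
R(\widehat\A)\le\frac{R(\widehat\A)^2}{rM^2}\le\frac{64\,\overline w^{\,2}}{r}.
\]
Since $\|\A\|\le1+\sqrt{R(\A)}$, on $\Omega$ we also have
\[
\Lp(\hth)\le\sigma^2+8DB^2+n\Lambda^2\Bigl(2+\sqrt{R(\widehat\A)}\Bigr)^2
+R(\widehat\A)\le\Lp(\tth)+2(n\Lambda^2+1)R(\widehat\A).
\]
Let $\overline\theta$ equal $\tth$ on $\Omega$ and $\hth$ elsewhere. As
$\E\,\overline w^{\,2}\le\sigma^2$, the last two displays give
\[
\E\,\Lp(\hth)\le\E\,\Lp(\overline\theta)+\frac{128(n\Lambda^2+1)}{r}\,\sigma^2 .
\]
Choose $r$ so that the last coefficient is at most $(C_1-1)/2$. We have
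$\overline\theta\in\Theta_r$ and $\Le(\overline\theta)\le\Le(\tth)$, so
Lemma~\ref{oracle} applies to $\overline\theta$ with $(C_1+1)/2$ in place of
$C_1$. Together with $\Lp(\tth)\le\sigma^2+CDV/N$, this proves \eqref{main}.
\qed

\end{document}
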